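# A Second-Order Approximation of the Linear Continuous Transportation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek the largest volume that can be carried between two plane densities when no particle may travel farther than a given distance. A finite linear program on a grid of step δ is shown to bound this volume from above for all integrable data. For compactly supported Lipschitz data its error is O(δ²), with an explicit constant, while the cell discretization of Andjel, Lopes, and Martinez is in general only of first order. The new order is optimal, even on smooth data, among upper bounds that are valid for all bounded data and use O(δ⁻²) fixed linear measurements of the supply.

## 1. INTRODUCTION

The following problem was posed by Andjel, Lopes, and Martinez [2] as a model for earthmoving. Given $D>0$ and nonnegative $\varphi,\psi\in L^1(\mathbb R^2)$, find the supremum $z=z(\varphi,\psi)$ of $\iint f$ over the nonnegative integrable functions $f$ such that

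$$f(x,y)=0\quad\text{if } |x-y|>D,\tag{1}$$

$$\int f(x,y)\,dy\le\varphi(x),\qquad \int f(x,y)\,dx\le\psi(y).\tag{2}$$

They divide the plane into squares of side $\delta$ and solve two maximum flow problems, with the integrals of $\varphi$ and $\psi$ over the squares as supplies and capacities. In (P1) two squares are joined if their least distance is at most $D$, and in (P2) if their greatest distance is. With $\underline z(\delta)$ and $\bar z(\delta)$ the respective values, Theorem 1 of [2] states that

$$\underline z(\delta)\ge z\ge\bar z(\delta),\qquad \lim_{\delta\downarrow0}\underline z(\delta)=\lim_{\delta\downarrow0}\bar z(\delta)=z.\tag{3}$$

No rate is given. Note that $z$ does not change if $f$ is allowed to be a measure, since such a measure yields a feasible point of (P1) for every $\delta$.

The same quantity has since appeared in robust classification [6, 12], where it is studied through Strassen's duality [14]. This duality and the estimates of Kneser [10] and Jog [9] for parallel sets readily give the rate $O(\delta)$ in (3) for bounded data of compact support. We regard that rate as known, and we are not aware of any better one for this problem. Second-order rates were obtained by Alfonsi et al. [1] for moment relaxations of the one-dimensional distances $W_1$ and $W_2$. There the cost is continuous and the positions of the masses remain continuous variables.

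We construct a finite linear program that encloses $z$ in an interval of length $O(\delta^2)$ for compactly supported Lipschitz data (Theorem 1). Nothing is assumed about the optimal plan or the optimal cut. We then prove that this order is optimal in the sense stated in the abstract (Theorem 2), and that (P1) and (P2) do not in general attain it (Theorem 3).

We write $|\cdot|$ for the Euclidean norm and for area, and $\Delta_hg=g(\cdot+h)-g$. The Lipschitz constant of $g$ is $\operatorname{Lip}g$, and $\|\nabla^2g\|_1$ is the integral of the operator norm of its Hessian. We set $0/0=0$.

## 2. MAIN RESULTS

Fix $L>D$ and an open square $Q$ of side $L-D$ with sides parallel to the axes. Put

$$\tau=\int_{\mathbb R^2\setminus Q}(\varphi+\psi).$$

For data of compact support we choose $L$ and $Q$ so that $\tau=0$. Let $\Phi$ and $\Psi$ be the periodizations of $\varphi$ and $\psi$ on the torus $T=\mathbb R^2/L\mathbb Z^2$.

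For $n\ge2$ let $\delta=L/(2n+1)$, and let $G$ be the grid $\delta\mathbb Z^2/L\mathbb Z^2$. Let $\mathcal T_n$ be the space of real trigonometric polynomials on $T$ of degree at most $n$ in each variable. Its elements are in linear bijection with their values on $G$. We use the Fejér–Korovkin kernel [11],

$$F(\theta)=\frac2{n+2}\Big|\sum_{k=0}^n\sin\frac{(k+1)\pi}{n+2}\,e^{ik\theta}\Big|^2,\qquad K(x)=\frac1{L^2}F\Big(\frac{2\pi x_1}L\Big)F\Big(\frac{2\pi x_2}L\Big).$$

Thus $K\in\mathcal T_n$ is even and nonnegative, with integral 1. Finally, for $1\le k\le n$, set

$$e_k=\Big(\cos\frac{k\pi}n,\sin\frac{k\pi}n\Big),\qquad \ell=D\tan\frac\pi{2n},\qquad M_k^\pm a(x)=\int_0^\ell a(x\pm te_k)\,dt.$$

Our auxiliary problem has unknowns $a_0,\dots,a_n,j_1,\dots,j_n\in\mathcal T_n$. Its constraints are imposed **only at the points of $G$**:

$$(\mathrm{P3})\quad\begin{cases}\text{maximize }\ \delta^2\sum_{p\in G}a_0(p)\\ \text{s.t. }\ a_0\le K*\Phi,\quad a_n\le K*\Psi,\\ \qquad a_k\ge0 &(0\le k\le n),\\ \qquad a_k-a_{k-1}+\partial_{e_k}j_k=0&(1\le k\le n),\\ \qquad -M_k^+a_{k-1}\le j_k\le M_k^-a_{k-1}&(1\le k\le n).\end{cases}$$

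This is a feasible and bounded linear program in $(2n+1)^3$ variables. Call its value $Z_n$. The soil is moved in $n$ stages: $a_k$ is its density after stage $k$, and $j_k$ is the flux during that stage, in the direction $e_k$. Flux variables are familiar from [5], and one-dimensional stages were used for separable costs in [3].

To state the error, let $\sigma=4L^2/D$ and

$$R_\delta(\Phi)=\inf\Big\{\|g_0\|_1+4\sigma\delta\|g_1\|_\infty+5\delta^2\big(\sigma\operatorname{Lip}g_2+\|\nabla^2g_3\|_1\big)+25\delta^2\|\Phi-g_0\|_\infty\Big\},$$

where the infimum is over the decompositions $\Phi=g_0+g_1+g_2+g_3$ on $T$.

**THEOREM 1.** *For all nonnegative $\varphi,\psi\in L^1(\mathbb R^2)$ and all $n\ge2$,*

$$Z_n\ \ge\ z\ \ge\ Z_n-\tau-R_\delta(\Phi)-R_\delta(\Psi).\tag{4}$$

*Suppose that $\tau=0$. Then $Z_n\to z$, and the interval (4) has length*

* *$O(\delta^{1-1/p})$ if $\varphi,\psi\in L^p(\mathbb R^2)$, $1<p\le\infty$;*
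* *$O(\delta^{1+\alpha})$ if $\varphi,\psi\in C^{0,\alpha}(\mathbb R^2)$, $0<\alpha\le1$;*
* *$O(\delta^2)$ if $\varphi,\psi\in W^{2,1}(\mathbb R^2)$.*

Any decomposition of the data turns (4) into a numerical enclosure. For Lipschitz data with $\tau=0$, for example,

$$0\le Z_n-z\le\delta^2\Big[\frac{20L^2}D(\operatorname{Lip}\Phi+\operatorname{Lip}\Psi)+25(\|\Phi\|_\infty+\|\Psi\|_\infty)\Big].$$

The proof rests on five lemmas. Let $\mu,\nu\in L^1(T)$ be nonnegative. A *plan of range $r$* for $(\mu,\nu)$ is a finite measure $\gamma$ on $T\times\{|v|\le r\}$ whose marginals, that is, its images under $(x,v)\mapsto x$ and $(x,v)\mapsto x+v$, are at most $\mu\,dx$ and $\nu\,dx$. Let $z_r(\mu,\nu)$ be the supremum of the masses of these plans.

As in the proof of (3) in [2], a plan can be *trimmed* to other data $(\mu',\nu')$. Multiply it by $\min\{1,\mu'/\mu\}(x)\,\min\{1,\nu'/\nu\}(x+v)$. The result is a plan for $(\mu',\nu')$, and the mass lost is at most

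$$\int(\mu-\mu')_++\int(\nu-\nu')_+.\tag{5}$$

**LEMMA 1.** $z\le z_D(\Phi,\Psi)\le z+\tau$.

*Proof.* A function satisfying (1) and (2) projects to a plan on $T$. Conversely, trim a plan for $(\Phi,\Psi)$ to the periodizations of $\varphi1_Q$ and $\psi1_Q$, losing at most $\tau$. For almost every remaining pair $(x,v)$, the points $x$ and $x+v$ have unique representatives $x',y'\in Q$. The vector $x'+v-y'$ lies in $L\mathbb Z^2$, and its coordinates have modulus less than $L$, so it vanishes. The trimmed plan therefore lifts to a measure satisfying (1) and (2). ∎

For $A\subset T$ let $A^r=\{x:\operatorname{dist}(x,A)<r\}$, with $\emptyset^r=\emptyset$. We call $A^r$ a parallel set of radius $r$. The next two lemmas are known in substance [7, 9, 10, 14]. We prove them in the form needed here.

**LEMMA 2.** *For $r'\ge r>0$ and $h\in\mathbb R^2$,*

$$|A^{r'}\setminus A^r|\le L^2\big((r'/r)^2-1\big),\qquad \|\Delta_h1_{A^r}\|_1\le 4L^2|h|/r.$$

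*In particular, $\{x:\operatorname{dist}(x,A)=r\}$ is a null set.*

*Proof.* Suppose that $A$ is finite, and lift it to a periodic subset of the plane, with Voronoi cells $V_a$. Then $|A^r|=\sum_a|V_a\cap B(a,r)|$, where the sum is over one period. Since $V_a$ is convex and contains $a$, a homothety about $a$ gives $|A^{r'}|\le(r'/r)^2|A^r|$. This inequality extends to every $A$ by taking increasing finite subsets with dense union. The first estimate follows.

Since $A^r+h\subset A^{r+|h|}$, we get $\|\Delta_h1_{A^r}\|_1\le2L^2((1+|h|/r)^2-1)$. Apply this to $h/k$, use the triangle inequality, and let $k\to\infty$. ∎

**LEMMA 3.** *Put $C_r(A)=(T\setminus A^r)^r$. For $r'\ge r$ and every $A\subset T$,*

$$z_{r'}(\mu,\nu)\le\int_{C_r(A)}\mu+\int_{A^{r'}}\nu.\tag{6}$$

*When $r'=r$, the infimum of the right side over $A$ equals $z_r(\mu,\nu)$.*

*Proof.* For almost every $x\notin C_r(A)$, Lemma 2 gives $\operatorname{dist}(x,T\setminus A^r)>r$. For such $x$ we have $x+v\in A^{r'}$ whenever $|v|\le r'$. This proves (6).

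For the converse, divide $T$ into squares of diameter $\eta$ and join two squares when their distance is at most $r$. Let $w$ be the maximum flow, with the integrals of $\mu$ and $\nu$ as supplies and capacities. By the max-flow min-cut theorem, some union $A$ of squares satisfies $\int_{T\setminus A}\mu+\int_{A^r}\nu\le w$. Moreover $C_r(A)\subset T\setminus A$.

Spreading the flow in proportion to $\mu$ and $\nu$ inside the squares gives $w\le z_{r+2\eta}(\mu,\nu)$. Weak compactness of plans gives $\limsup_{\eta\downarrow0}z_{r+2\eta}(\mu,\nu)\le z_r(\mu,\nu)$. ∎

Lemmas 2 and 3 imply

$$0\le z_{r'}(\mu,\nu)-z_r(\mu,\nu)\le L^2\|\nu\|_\infty\big((r'/r)^2-1\big).\tag{7}$$

**LEMMA 4.** *Let $a,b,j$ be smooth functions on $T$, with $a,b\ge0$. Suppose that, everywhere,*

$$b-a+\partial_{e_k}j=0,\qquad -M_k^+a\le j\le M_k^-a.$$

*Then there is a plan with marginals exactly $a$ and $b$ whose displacements lie in $[-\ell,\ell]e_k$.*

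*Proof.* Write $e=e_k$. The hypotheses persist when the same positive constant is added to $a$ and $b$. By weak compactness we may therefore assume that $a,b>0$. Define $t(y)$ by

$$\int_0^{t(y)}a(y-se)\,ds=j(y).$$

This function is smooth and periodic, and the bounds on $j$ say that $|t|\le\ell$. Put $S(y)=y-t(y)e$. Differentiation in the direction $e$ gives

$$a(S(y))\,\partial_et(y)+a(y)-a(S(y))=a(y)-b(y).$$

Hence $\det DS=1-\partial_et=b/(a\circ S)>0$. In the plane, $S$ is an increasing bijection of each line parallel to $e$, and it commutes with the periods. So $S$ is a diffeomorphism of $T$, and it carries $b\,dy$ to $a\,dx$. Take the image of $b\,dy$ under $y\mapsto(S(y),t(y)e)$. ∎

The next lemma places the finite problem between two continuous ones. Its second half uses a positive kernel and an exact quadrature to obtain positivity everywhere from positivity at finitely many points. This device is also used in polynomial optimization [8].

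**LEMMA 5.** *Let $\rho=K*K$ and $D'=D/\cos(\pi/2n)$. Then*

$$z_D(\Phi,\Psi)\le Z_n\le z_{D'}(\rho*\Phi,\rho*\Psi).$$

*Proof.* The set $H=\sum_{k=1}^n[-\ell,\ell]e_k$ is a regular $2n$-gon of side $2\ell$ centered at the origin. Its inradius is $D$ and its circumradius is $D'$.

Let $\gamma$ be a plan of range $D$. Write $v=\sum t_k(v)e_k$ with $|t_k|\le\ell$. The representation of least Euclidean norm is a Borel choice. With $x^{(k)}=x+\sum_{i\le k}t_ie_i$, define

$$a_k(y)=\int K(y-x^{(k)})\,d\gamma,\qquad j_k(y)=\int\!\!\int_0^{t_k}K(y-x^{(k-1)}-se_k)\,ds\,d\gamma.$$

These functions belong to $\mathcal T_n$. The fundamental theorem of calculus gives $\partial_{e_k}j_k=a_{k-1}-a_k$. The inequalities of (P3) follow from $K\ge0$, from $|t_k|\le\ell$, and from the bounds on the marginals of $\gamma$. The objective equals $\int a_0$, which is the mass of $\gamma$. This proves the first inequality.

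For the second, the quadrature with nodes $G$ and weights $\delta^2$ is exact up to degree $2n$ in each variable. Therefore

$$K*g(x)=\delta^2\sum_{p\in G}K(x-p)g(p)\qquad(g\in\mathcal T_n).$$

So $g\ge0$ on $G$ implies $K*g\ge0$ on all of $T$. The operators in (P3) preserve $\mathcal T_n$ and commute with convolution. Consequently, if $(a_k,j_k)$ is feasible, then $(K*a_k,K*j_k)$ satisfies the same constraints everywhere, with $\rho*\Phi$ and $\rho*\Psi$ as data.

Lemma 4 now gives a plan from $K*a_{k-1}$ to $K*a_k$ for each $k$. Compose these $n$ plans by disintegrating along their common marginals. The result is a plan for $(\rho*\Phi,\rho*\Psi)$ with displacements in $H$ and with mass $\int K*a_0=\delta^2\sum_pa_0(p)$. ∎

*Proof of Theorem 1.* Lemmas 1 and 5 give $Z_n\ge z$. It remains to estimate the effect of $\rho$ and $D'$.

The means of $F(\theta)$ and $F(\theta)\cos\theta$ are $1$ and $\cos(\pi/(n+2))$. Since $\theta^2\le\frac{\pi^2}2(1-\cos\theta)$ on $[-\pi,\pi]$, each coordinate has second moment at most

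$$\frac{\pi^2L^2}{16(n+2)^2}\le\frac{\pi^2\delta^2}4$$

under the density $K$ on $[-L/2,L/2]^2$. Let $h$ be the sum of two independent vectors with this density. Then $h$ is symmetric, $\rho*g=\mathbb E\,g(\cdot+h)$, and $\mathbb E|h|^2\le\pi^2\delta^2$.

Let $W'$ be a parallel set of radius at least $D$. Lemma 2 gives $\|\Delta_h1_{W'}\|_1\le\sigma|h|$. By the symmetry of $h$,

$$I(g):=\int_{W'}(\rho*g-g)=\int g\,(\rho*1_{W'}-1_{W'})=-\frac12\,\mathbb E\int\Delta_hg\;\Delta_h1_{W'}.$$

The last two expressions give, respectively,

$$|I(g)|\le\pi\sigma\delta\|g\|_\infty,\qquad |I(g)|\le\tfrac12\pi^2\sigma\delta^2\operatorname{Lip}g.\tag{8}$$

Taylor's formula and symmetry also give

$$|I(g)|\le\|\rho*g-g\|_1\le\tfrac12\pi^2\delta^2\|\nabla^2g\|_1.\tag{9}$$

Suppose that $W\subset W'$ and $|W'\setminus W|\le25\delta^2$. For any decomposition $\Psi=g_0+g_1+g_2+g_3$,

$$\int_{W'}\rho*\Psi-\int_W\Psi=\int g_0\,(\rho*1_{W'}-1_W)+\sum_{i=1}^3I(g_i)+\int_{W'\setminus W}(\Psi-g_0).$$

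Since $|\rho*1_{W'}-1_W|\le1$, estimates (8) and (9) yield

$$\int_{W'}\rho*\Psi\le\int_W\Psi+R_\delta(\Psi).\tag{10}$$

The same holds for $\Phi$.

Now fix $A\subset T$. By Lemma 2,

$$|A^{D'}\setminus A^D|\le L^2\tan^2\frac\pi{2n}\le\frac{4L^2}{n^2}\le25\delta^2.\tag{11}$$

Apply (10) to $\Psi$ with $W=A^D$ and $W'=A^{D'}$, and to $\Phi$ with $W=W'=C_D(A)$. Together with Lemma 5 and (6), this gives

$$Z_n\le\int_{C_D(A)}\rho*\Phi+\int_{A^{D'}}\rho*\Psi\le\int_{C_D(A)}\Phi+\int_{A^D}\Psi+R_\delta(\Phi)+R_\delta(\Psi).$$

Taking the infimum over $A$ and using Lemmas 3 and 1 proves (4).

If $\tau=0$, the periodizations inherit the regularity of the data. Density of the smooth functions in $L^1(T)$ gives $R_\delta(\Phi)\to0$. For the rates we choose the following decompositions.

* For $L^p$ with $p<\infty$, take $g_1=\Phi1_{\{\Phi\le\delta^{-1/p}\}}$ and $g_0=\Phi-g_1$. For $p=\infty$, take $g_1=\Phi$.
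* For $C^{0,\alpha}$, let $g_2$ be a mollification of $\Phi$ at scale $\delta$ and $g_1=\Phi-g_2$. Then $\|g_1\|_\infty=O(\delta^\alpha)$ and $\operatorname{Lip}g_2=O(\delta^{\alpha-1})$.
* For $W^{2,1}$, take $g_3=\Phi$. This function is bounded because $W^{2,1}\subset L^\infty$ in two dimensions. ∎

Problem (P2) supplies an admissible way of moving the soil as well as a bound. The following corollary is the counterpart for (P3).

**COROLLARY.** *Let $\tau=0$, and let $Z_n'$ be the value of (P3) with $D\cos(\pi/2n)$ in place of $D$. An optimal solution yields a measure satisfying (1) and (2) whose mass is at least*

$$Z_n'-\int(\rho*\Phi-\Phi)_+-\int(\rho*\Psi-\Psi)_+.$$

*If $\varphi,\psi\in W^{2,1}(\mathbb R^2)$, this number is at least $z-O(\delta^2)$.*

*Proof.* The proof of Lemma 5 produces a plan of range $D$ and mass $Z_n'$ for $(\rho*\Phi,\rho*\Psi)$. Trim it using (5), and lift it as in Lemma 1. Lemma 5, (7), and (11) give $Z_n'\ge z-25\delta^2\|\Psi\|_\infty$. The two integrals are bounded by (9). ∎

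Like $\underline z(\delta)$, the number $Z_n$ is an upper bound for all data and depends on $\varphi$ through finitely many linear functionals. There are $N=(L/\delta)^2$ of them, so the Hölder rate of Theorem 1 reads $N^{-(1+\alpha)/2}$. We now show that for $\alpha\ge\frac12$ no bound with these two properties does better. The argument averages over the translates of a disk, as in the theory of irregularities of distribution [4].

**THEOREM 2.** *Let $D>0$ and $\frac12\le\alpha\le1$. There are $\kappa>0$ and nonnegative compactly supported functions $\varphi\in C^\infty$ and $\psi_0\in C^{0,\alpha}$, with $\psi_0\in C^\infty$ if $\alpha=1$, that have the following property.*

*Let $\lambda_1,\dots,\lambda_N$ be any $N\ge1$ linear functionals on $L^1(\mathbb R^2)$. Let $U$ depend on its first argument only through these functionals, and satisfy $U\ge z$ for all bounded nonnegative data of compact support. Then for some $c\in[0,1]^2$ and $\psi=\psi_0(\cdot-c)$,*

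$$U(\varphi,\psi)\ge z(\varphi,\psi)+\kappa N^{-(1+\alpha)/2}.$$

*Proof.* Let $S=[-1,2]^2$. Choose a smooth $\varphi$ supported in $[-2,3]^2$, with $0\le\varphi\le1$ and $\varphi=1$ on $S$. Choose $\chi\in C_c^\infty((0,\infty))$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac18,5]$. Put

$$q_0(r)=\chi(r)\big(1+\operatorname{sgn}(4r-1)\,|4r-1|^\alpha\big),\qquad \psi_0(y)=\frac{|y|-D}{|y|}\,q_0(|y|-D)$$

for $|y|>D$, and $\psi_0(y)=0$ otherwise.

For $c\in[0,1]^2$ write $r=|x-c|$, $q(x)=q_0(r)$, and $B=B(c,\frac14)$. Then $q\le\varphi$ on $B$ and $q\ge\varphi$ off $B$. On $S$ we have $|\varphi-q|\ge|4r-1|^\alpha$.

The map $x\mapsto x+D(x-c)/r$ carries $q\,dx$ to $\psi\,dy$. Hence $z(\varphi',\psi)\ge\int\min(\varphi',q)$ for every supply $\varphi'$. On the other hand, soil from $B$ can reach only $B(c,D+\frac14)$, so $z(\varphi,\psi)\le\int_{B^c}\varphi+\int_Bq$. Let $w$ be supported in $S$, with $|w|\le1$ and $\int w=0$. A pointwise comparison on $B$ and on $B^c$ gives

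$$z(\varphi+w,\psi)-z(\varphi,\psi)\ge-\int_Bw-\int\big(|w|-|\varphi-q|\big)_+.\tag{12}$$

We shall choose $w$ and $c$ so that all the functionals vanish on $w$.

The Fourier transform of the disk of radius $\frac14$ about the origin is given by a Bessel function [13, Chap. IV]:

$$\beta(k)=\frac{J_1(\pi|k|/2)}{4|k|}=\frac{\cos(\pi|k|/2-3\pi/4)}{2\pi|k|^{3/2}}+O(|k|^{-5/2}).$$

For an integer $m$, group the lattice points with $2m\le k_1<4m$ and $0\le k_2<m$ into $m^2$ pairs $k$, $k+(1,0)$. Within a pair, the arguments of the cosine differ by an amount in $[\pi/(2\sqrt2),\pi/2]$. So at least one of the two cosines has modulus at least $\sin(\pi/8)$. There are therefore absolute constants $m_0$ and $\eta\in(0,1]$ such that, for $m\ge m_0$, a set $\Lambda$ of $m^2$ of these points satisfies

$$\beta(k)^2\ge36\eta\,m^{-3}\qquad(k\in\Lambda).$$

Take $m=\max(m_0,\lceil\sqrt N\rceil)$. The real span of $\cos2\pi k\cdot x$ and $\sin2\pi k\cdot x$, $k\in\Lambda$, has dimension $2m^2$. Its subspace defined by $\lambda_i(g1_S)=0$, $1\le i\le N$, thus contains functions $g_1,\dots,g_{m^2}$ that are orthonormal in $L^2([0,1]^2)$. By Parseval's identity,

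$$\int_{[0,1]^2}\sum_i\Big(\int_{B(c,1/4)}g_i\Big)^2dc\ge\frac{36\eta}m.$$

Hence there are $c\in[0,1]^2$ and a combination $g$ of the $g_i$, of norm 1, with $\int_Bg\ge6\sqrt{\eta/m}$. The Cauchy–Schwarz inequality for the Fourier coefficients gives $\|g\|_\infty\le\sqrt2\,m$. Set

$$t=(\eta/m)^\alpha,\qquad s=\tfrac23\,t\sqrt{\eta/m},\qquad w=-s\,g\,1_S.$$

Then $\int w=0$ and $\|w\|_2=3s$. Also $|w|\le m^{1/2-\alpha}\le1$, which is where $\alpha\ge\frac12$ is used.

The subset of $S$ where $|\varphi-q|\le t$ has area at most $t^{1/\alpha}=\eta/m$. On the rest of $S$ we have $(|w|-|\varphi-q|)_+\le w^2/(4t)$. The right side of (12) is therefore at least

$$6s\sqrt{\eta/m}-3s\sqrt{\eta/m}-\frac{9s^2}{4t}=(\eta/m)^{1+\alpha}.$$

Finally, $U(\varphi,\psi)=U(\varphi+w,\psi)\ge z(\varphi+w,\psi)$ and $m\le(m_0+1)\sqrt N$. ∎

Thus additional smoothness does not permit an order higher than two. The theorem does not cover bounds whose validity itself requires smooth data, nor functionals chosen with knowledge of $\psi$. We do not claim that the rates of Theorem 1 for $L^p$ data or for $\alpha<\frac12$ are optimal.

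It remains to compare (P3) with (P1) and (P2). Write $z(r)$ for the value of the continuous problem with $r$ in place of $D$.

**THEOREM 3.** *Let $\varphi,\psi$ be nonnegative Lipschitz functions of compact support. There is a constant $C$ such that, for $0<\delta\le D/4$,*

$$z(D)-z(D-\delta)-C\delta^2\ \le\ z-\bar z(\delta)\ \le\ \underline z(\delta)-\bar z(\delta)\ \le\ C\delta.$$

*In particular, the interval (3) has length of exact order $\delta$ whenever $z'(D)>0$. If $\varphi$ and $\psi$ are nonzero and have disjoint supports, this occurs for a set of values of $D$ of positive measure.*

*Proof.* Choose $L$ to be a multiple of $\delta$, bounded independently of $\delta$, and so large that all squares meeting the supports lie inside a square of side $L-2D$. By Lemma 1, $z(r)=z_r(\Phi,\Psi)$ for $r\le2D$.

Spreading a flow over the squares, and conversely collecting a plan by squares, gives

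$$\underline z(\delta)\le z(D+2\sqrt2\delta),\qquad \bar z(\delta)\ge z(D-2\sqrt2\delta).$$

The last inequality of the theorem now follows from (7). The middle one is contained in (3).

Two squares whose centers differ by $\delta k$ have greatest distance

$$\delta\,\big|(|k_1|+1,|k_2|+1)\big|\ge\delta|k|+\delta.$$

Let a subscript $\delta$ denote averaging over the squares. Carrying each flow of (P2) by a translation shows that $\bar z(\delta)\le z_{D-\delta}(\Phi_\delta,\Psi_\delta)$. If $u$ is the indicator of a parallel set of radius $D-\delta$, then Lemma 2 gives

$$\|u-u_\delta\|_1\le\delta^{-2}\int_{[-\delta,\delta]^2}\|\Delta_hu\|_1\,dh=O(\delta).$$

Consequently,

$$\int u\,(\Phi_\delta-\Phi)=\int(u-u_\delta)(\Phi_\delta-\Phi)=O(\delta^2),$$

uniformly in $u$, and likewise for $\Psi$. Lemma 3 yields $\bar z(\delta)\le z(D-\delta)+C\delta^2$, which is the first inequality.

Finally, $z(r)$ is nondecreasing and locally Lipschitz by (7). For nonzero data with disjoint supports it vanishes for small $r$ and is positive for large $r$. Its derivative is therefore positive on a set of positive measure. ∎

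## 3. NUMERICAL CONSIDERATIONS

Table I compares the two methods for fixed Lipschitz data of compact support. Its entries are orders of magnitude obtained from the formulations and from Theorems 1 and 3. No computations are reported.

**TABLE I**

| | (P1), (P2) | (P3) |
|---|---|---|
| Integrals of the data | $\delta^{-2}$ | $\delta^{-2}$ |
| Variables | $\delta^{-4}$ | $\delta^{-3}$ |
| Constraints | $\delta^{-2}$ | $\delta^{-3}$ |
| Length of the interval | $\delta$ | $\delta^{2}$ |
| Variables for length $\varepsilon$ | $\varepsilon^{-4}$ | $\varepsilon^{-3/2}$ |
| Constraints for length $\varepsilon$ | $\varepsilon^{-2}$ | $\varepsilon^{-3/2}$ |

The operators $\partial_{e_k}$ and $M_k^\pm$ are dense in terms of grid values, but they are diagonal in the Fourier basis. If the intermediate values of a fast Fourier transform are added as variables, (P3) becomes an equivalent program with $O(\delta^{-3}\log(1/\delta))$ nonzero coefficients. For small $\varepsilon$, this is fewer than the order $\varepsilon^{-2}$ of the number of squares needed by (P1) and (P2). Since (P3) is not a network flow problem, this comparison concerns the size of the programs and not their running time.
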